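\documentclass{sig-alternate}
\usepackage{amsmath}
\usepackage{amsfonts}
\usepackage{algorithm}
\usepackage{algorithmic}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{proposition}{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\tx}{\widetilde{x}}
\newcommand{\tg}{\widetilde{\nabla}}
\newcommand{\xs}{x_{\star}}

\begin{document}

\title{Exact Minimax Rates of Stochastic Variance Reduced Gradient Methods with Once-per-Epoch Momentum}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Several accelerated variants of SVRG (e.g., FSVRG, MiG and ASVRG) keep a single auxiliary variable, and in effect apply momentum once per epoch. We determine how fast any such method can be. For every schedule of epoch sizes and step sizes, we prove a lower bound that allows arbitrary momentum between epochs, arbitrary snapshot weights and arbitrary mini-batches. We then design a stochastic method, ESVRG, whose guarantee \emph{equals} this bound for step sizes up to about $1.618/L$, on both strongly convex and non-strongly convex smooth problems. The exact optimality of OGM and ITEM is the special case of empty epochs. With $S$ epochs of $m$ steps of size $\eta$, the optimal non-strongly convex error is asymptotically $R^2/(\eta mS^2)$, half the earlier guarantee, and we attain this constant for non-smooth regularizers too. When the epochs grow by a factor $\rho>1$, as in FSVRG, the best possible momentum improves on plain gradient descent by the factor $\rho/(\rho-1)$ in the limit. In particular, FSVRG needs $\Omega(1/\epsilon)$ iterations and does not have the accelerated complexity claimed for it.
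\end{abstract}

\section{Introduction}
\noindent We study the limits of accelerated methods for the finite-sum problem
\begin{equation}\label{prob}
\min_{x\in\mathbb{R}^{d}}\phi(x):=f(x)+g(x),\quad f(x):=\frac1n\sum_{i=1}^{n}f_i(x),
\end{equation}
in which every $f_i:\mathbb{R}^d\to\mathbb{R}$ is convex and $L$-smooth. All methods start at the origin, and some minimizer $\xs$ satisfies $\|\xs\|\le R$. We distinguish three settings:
\begin{itemize}
\item Case 1: $g(x)=\frac{\mu}{2}\|x\|^2$ with $\mu>0$, as in ridge regression. The error of an output $\widehat{x}$ is $\|\widehat{x}-\xs\|^2$.
\item Case 2: $g\equiv0$, and we put $\mu=0$. The error is $\phi(\widehat{x})-\phi(\xs)$.
\item Case 2$^+$: as Case 2, but $g$ is any closed proper convex function, as in the Lasso.
\end{itemize}

SVRG~\cite{svrg} and Prox-SVRG~\cite{prox} work in epochs, each of which combines one full gradient with many cheap stochastic steps. Katyusha~\cite{katyusha} accelerates this scheme with two auxiliary variables. Shang, Liu, Cheng and Zhuo~\cite{fsvrg} proposed FSVRG, which uses one auxiliary variable and, like SVRG++~\cite{svrgpp}, lets the epochs grow geometrically. They stated the complexity $\mathcal{O}(n\sqrt{1/\epsilon}+\sqrt{nL/\epsilon})$ for non-strongly convex problems. The one-variable design was later used in MiG~\cite{mig}, ASVRG~\cite{asvrg} and VRADA~\cite{vrada}. For $S$ epochs of $m$ steps of size $\eta$, the guarantees of the last two have the leading distance term $2R^2/(\eta mS^2)$. Zhou, So and Cheng~\cite{bs} improved the constants of accelerated SVRG for strongly convex problems. The general finite-sum lower bounds~\cite{ws} hold up to constant factors and do not depend on the epoch sizes. Thus they do not tell us whether these constants are optimal, or whether momentum and growing epochs can work together.

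Exact answers are known for deterministic oracles. OGM~\cite{dt14,ogm} and ITEM~\cite{item} meet the lower bounds of Drori~\cite{drori} and of Drori and Taylor~\cite{drt}, respectively. For a proximal oracle with prescribed step sizes, the bound of~\cite{btb} was shown to be optimal in~\cite{optista}. Exact bounds and optimal step sizes for plain SGD have recently appeared~\cite{gs,cr}, and outer momentum for local SGD is analyzed in~\cite{khaled}. To our knowledge, no exact minimax result was available for a class of variance reduced methods, or for momentum applied between runs of gradient descent.

\textbf{Contributions:} We consider all methods that take SVRG steps inside an epoch and combine past gradients freely between epochs. We show that an epoch is worth exactly one optimal step of an explicit size $\tau_s$. In Case 2, an epoch of $m_s$ steps of size $\eta_s$ has $\tau_s=\eta_sm_s+1/L$, and the minimax error after $S$ epochs is $R^2/B_{S+1}$, where
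\[
\sqrt{B_s}=\sqrt{B_{s-1}+\tau_s}+\sqrt{\tau_s},\qquad B_{-1}=0,
\]
with $\tau_0=1/L$ and $\tau_{S+1}=1/(2L)$. Our results are the following.
\begin{itemize}
\item We design an exact SVRG (ESVRG) method and prove upper and lower bounds that coincide in Cases 1 and 2, for every $n$ and every schedule with step sizes below an explicit threshold (Theorems~\ref{th1}, \ref{th2} and~\ref{thlow}). Under mild conditions on the schedule, ESVRG uses mini-batches of bounded average size. Even so, no method in the class has a smaller worst-case error, including those that use exact gradients at every step.
\item We extend ESVRG to Case 2$^+$, where it has the optimal leading constant (Theorem~\ref{th3}).
\item We compute what momentum is worth for fixed and for growing epochs (Corollaries~\ref{cor2} and~\ref{cor1}). Geometric growth rules out acceleration. In Case 2, adaptive or random schedules can gain only a constant factor over our bound (Proposition~\ref{adapt}).
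\end{itemize}

\section{Preliminaries}
All norms are Euclidean. We write
\begin{align*}
D(z,x)&=f(z)-f(x)-\langle\nabla f(x),z-x\rangle,\\
Q(z,x)&=D(z,x)-\tfrac{1}{2L}\|\nabla f(z)-\nabla f(x)\|^2 .
\end{align*}
The inequality $Q\ge0$ holds for every convex $L$-smooth function on $\mathbb{R}^d$ \cite[Theorem 2.1.5]{nesterov}. For a snapshot $\tx^{s-1}$ and a non-empty mini-batch $I$, the SVRG estimator at $x^s_k$ is
\begin{equation}\label{est}
\tg_k=\frac{1}{|I|}\sum_{i\in I}\left[\nabla f_i(x^s_k)-\nabla f_i(\tx^{s-1})\right]+\nabla f(\tx^{s-1}).
\end{equation}
In Cases 1 and 2, the inner loop of FSVRG is
\begin{align*}
y^s_{k+1}&=y^s_k-\eta(\tg_k+\mu x^s_k),\\
x^s_{k+1}&=\tx^{s-1}+\theta_s(y^s_{k+1}-\tx^{s-1}),
\end{align*}
with $0<\theta_s\le1$. Eliminating $y$ gives $x^s_{k+1}=x^s_k-\eta\theta_s(\tg_k+\mu x^s_k)$ for $k\ge1$. For $k=0$ the same holds up to a vector known before the epoch. So the momentum only decides where an ordinary SVRG epoch begins, which suggests the following class.

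\begin{definition}[Epoch method]\label{def1}
A schedule consists of integers $m_1,\ldots,m_S\ge0$ and step sizes $\eta_s>0$ with $\mu\eta_s<1$. Put $m_0=0$. Let $V_s$ be the span of all component gradients computed before epoch $s$, so that $V_0=\{0\}$. In epoch $s=0,\ldots,S$, an epoch method
\begin{enumerate}
\item picks $x^s_0\in V_s$;
\item for $k=0,\ldots,m_s-1$, picks a mini-batch and a point $x^s_{k+1}\in x^s_k-\eta_s(\tg_k+\mu x^s_k)+V_s$;
\item picks $\tx^s\in\mathrm{conv}\{x^s_0,\ldots,x^s_{m_s}\}+V_s$ and computes every $\nabla f_i(\tx^s)$.
\end{enumerate}
It outputs some $\widehat{x}\in V_{S+1}$. All choices may be random and may depend on everything observed so far.
\end{definition}

Epoch $0$ just computes the full gradient at $\tx^0=0$. FSVRG is an epoch method with $\eta_s=\eta\theta_s$, for each initialization of $x^s_0$ and $y^s_0$ discussed in~\cite{fsvrg}. In Case 2, so are SVRG, SVRG++, MiG, ASVRG and VRADA. Katyusha is not, since it applies momentum at every step. When $n=1$ and all $m_s=0$, we obtain all linear-span methods with $S+1$ gradient evaluations.

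Let $\chi=1+\mu/L$. We define the \emph{effective step} of epoch $s$ by
\begin{equation}\label{tau}
\tau_s=\frac1\chi\Big(\frac1L+\eta_s\sum_{j=0}^{m_s-1}(1-\mu\eta_s)^j\Big),
\end{equation}
so that $\tau_0=1/(L+\mu)$ and $1-\mu\tau_s=(1-\mu\eta_s)^{m_s}/\chi>0$. Starting from $B_{-1}=0$, let
\begin{equation}\label{rec}
\sqrt{B_s}=\frac{\sqrt{B_{s-1}+\tau_s}+\sqrt{\tau_s(1+\mu B_{s-1})}}{1-\mu\tau_s},
\end{equation}
and put $a_s=\sqrt{\tau_sB_s}$ and $\beta_s=\sqrt{1+\mu B_s}$. In Case 2 we continue for one more index, with $\tau_{S+1}=1/(2L)$. These numbers satisfy
\begin{equation}\label{ids}
(1-\mu\tau_s)B_s=B_{s-1}+2a_s\beta_{s-1},\quad \beta_s=\beta_{s-1}+\mu a_s .
\end{equation}
The first identity is a quadratic equation in $\sqrt{B_s}$ whose positive root is~\eqref{rec}. It implies $(\beta_{s-1}+\mu a_s)^2=1+\mu B_s$, which is the second.

\section{Exact SVRG with Momentum Acceleration}
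This section describes ESVRG, first for Cases 1 and 2 and then for Case 2$^+$.

\subsection{Smooth Regularizers}
We call a schedule \emph{admissible} if, for $s=1,\ldots,S$,
\begin{equation}\label{adm}
H_s:=\frac{L\eta_s}{1-\mu\eta_s}<\frac{1+\sqrt5}{2}.
\end{equation}
This covers all step sizes $\eta_s\le1/(L+\mu)$, for which $H_s\le1$. Algorithm~\ref{alg1} accepts any admissible schedule and is an epoch method.

\begin{algorithm}[t]
\caption{ESVRG for Cases 1 and 2}
\label{alg1}
\renewcommand{\algorithmicrequire}{\textbf{Input:}}
\renewcommand{\algorithmicensure}{\textbf{Initialize:}}
\begin{algorithmic}[1]
\REQUIRE an admissible schedule.
\ENSURE $y^{-1}=\bar{x}^{-1}=0$.
\FOR{$s=0,1,\ldots,S$}
\STATE $x^s_0=\bar{x}^{s-1}+\theta_s(y^{s-1}-\bar{x}^{s-1})$;
\FOR{$k=0,\ldots,m_s-1$}
\STATE Draw a uniform subset $I$ of size $b_k$ and form~\eqref{est};
\STATE $x^s_{k+1}=x^s_k-\eta_s(\tg_k+\mu x^s_k)$;
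\ENDFOR
\STATE $\tx^s=x^s_{m_s}$, $\;\tg_{m_s}=\nabla f(\tx^s)$;
\STATE $\bar{x}^s=(\tx^s-\tg_{m_s}/L)/\chi$;
\STATE $y^s=\big(\beta_{s-1}y^{s-1}-a_s\sum_{k=0}^{m_s}\omega_k\tg_k\big)/\beta_s$;
\ENDFOR
\STATE \textbf{Output:} $\widehat{x}=y^S$ in Case 1, and\\ $\widehat{x}=\bar{x}^S+\theta_{S+1}(y^S-\bar{x}^S)$ in Case 2.
\end{algorithmic}
\end{algorithm}

\subsubsection{Momentum Acceleration}
ESVRG has one momentum sequence $y^s$ and one momentum weight per epoch. It departs from FSVRG in three ways. The snapshot is the last iterate. The estimators enter $y^s$ with unequal weights $\omega_k$, and so does the new full gradient. Finally, the mini-batches get larger toward the end of each epoch. The sum in line 9 can be accumulated during the loop, so the storage is $\mathcal{O}(1)$ vectors.

\subsubsection{Momentum Weight and Gradient Weights}
From now on, $\theta_s$ denotes the weight
\begin{equation}\label{theta}
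\theta_s=\frac{2a_s\beta_{s-1}}{(1-\mu\tau_s)B_s}=1-\frac{B_{s-1}}{(1-\mu\tau_s)B_s}\in(0,1].
\end{equation}
In particular $\theta_0=1$. Within an epoch we drop the index $s$ from $m$, $\eta$, $H$ and $x_k$. Put $c=1-\mu\eta$ and, for $0\le k\le m$,
\[
q_k=c^{m-k},\quad\lambda_k=\frac{q_k}{L},\quad\sigma_k=\frac1L+\eta\sum_{j=0}^{m-k-1}c^j .
\]
Then $\sigma_0=\chi\tau_s$, $q_0=\chi(1-\mu\tau_s)$ and $\sigma_k-\sigma_{k+1}=\eta q_{k+1}=H\lambda_k$. Let $w_m=1$ and, for $k<m$,
\begin{equation}\label{w}
w_k=\frac{\eta q_{k+1}}{2\sigma_k-\lambda_k},\qquad\delta_k=\frac{\sigma_kw_k}{\lambda_k}.
\end{equation}
With $\pi_k=\prod_{j<k}(1-w_j)$, the gradient weights are $\omega_k=w_k\pi_k$. They sum to one. The batch sizes are
\begin{equation}\label{batch}
b_k=\min\Big\{n,\Big\lceil\frac{B_s}{2(1-\delta_k)\pi_kB_{s-1}}\Big\rceil\Big\}.
\end{equation}

\subsubsection{Complexity Analysis}
Epoch $s$ evaluates $n+2\sum_kb_k$ component gradients. The next proposition shows that the parameters are well defined and bounds this cost.

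\begin{proposition}\label{prop1}
For an admissible schedule, $0<w_k<1/2$ and $\delta_k<1$ for all $k<m$. If $s\ge1$ and $\eta_s\le1/(L+\mu)$, then
\[
\sum\nolimits_{k<m}b_k\le m\,(1+3B_s/B_{s-1}).
\]
If $\mu\tau_s\le1/2$ and $\tau_s\le\rho\tau_{s-1}$, then $B_s/B_{s-1}\le16+4\rho$.
\end{proposition}

\begin{proof}
Let $t=\sigma_k/\lambda_k$. Since $\sigma_{k+1}\ge1/L\ge\lambda_k$, we have $t\ge1+H$. Hence
\[
w_k=\frac{H}{2t-1}<\frac12,\qquad\delta_k=\frac{Ht}{2t-1}\le\frac{H(1+H)}{1+2H}.
\]
The last fraction is below $1$ by~\eqref{adm}, and at most $2/3$ if $H\le1$.

Next put
\[
\Gamma_k=2\sigma_k-\lambda_k=\frac1L+\Big(2+\frac\mu L\Big)\eta\sum_{j=0}^{m-k-1}c^j .
\]
Because $\lambda_k\le\lambda_{k+1}$, we have
\[
(1-w_k)^2\ge1-2w_k=\frac{2\sigma_{k+1}-\lambda_k}{\Gamma_k}\ge\frac{\Gamma_{k+1}}{\Gamma_k}.
\]
The powers $c^j$ do not increase, so $\pi_k^2\ge\Gamma_k/\Gamma_0\ge(m-k)/m$. Therefore $\sum_{k<m}1/\pi_k\le2m$, and~\eqref{batch} gives the bound on $\sum_kb_k$.

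Finally, \eqref{rec} gives $B_{s-1}\ge4\tau_{s-1}$, so $\tau_s/B_{s-1}\le\rho/4$. Using~\eqref{rec} again, $\sqrt{B_s/B_{s-1}}\le4\sqrt{1+\rho/4}$.
\end{proof}

For example, in Case 2 with $\eta_s=1/L$ and $m_s=\min\{2^{s-1},n\}$, every epoch costs $\mathcal{O}(n)$ component gradients.

\subsection{Non-Smooth Regularizers}\label{secprox}
For Case 2$^+$, take $m_0=1$, and $m_s\ge1$ and $0<\eta_s<1/L$ for all $s\ge0$. Within an epoch, we now set $\sigma_m=0$ and let $\sigma_k\ge\eta/2$ be the larger root of
\begin{equation}\label{sigprox}
(\sigma_k-\eta/2)^2=\sigma_k\sigma_{k+1}.
\end{equation}
Put $w_k=\eta/(2\sigma_k)$ for $k<m$, so that $w_{m-1}=1$, and define $\pi_k$ and $\omega_k$ as before. Define $B_s$, $a_s$ and $\theta_s$ with $\mu=0$ and $\tau_s=\sigma_0$. Starting from $y^{-1}=\tx^{-1}=0$, epoch $s$ performs
\begin{equation}\label{alg2}
\begin{split}
&x_0=\tx^{s-1}+\theta_s(y^{s-1}-\tx^{s-1}),\\
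&x_{k+1}=\mathop{\arg\min}_x\big\{g(x)+\tfrac{1}{2\eta}\|x-x_k+\eta\tg_k\|^2\big\},\\
&\tx^s=x_m,\quad y^s=y^{s-1}-a_s\sum_{k<m}\omega_k\frac{x_k-x_{k+1}}{\eta}.
\end{split}
\end{equation}
The single step of epoch $0$ uses the exact gradient. Later epochs use
\begin{equation}\label{batch2}
b_k=\min\Big\{n,\Big\lceil\frac{L\eta\,B_s}{(1-L\eta)\pi_kB_{s-1}}\Big\rceil\Big\}.
\end{equation}

\section{Convergence Analysis}
For Cases 1 and 2 we use the shifted objective and the form of Lyapunov function from~\cite{rmm,bs,item}. Let $h(x)=D(x,\xs)$, so that $\nabla h(x)=\nabla f(x)+\mu\xs$, and define
\[
p(x)=x-\xs-\frac{\nabla h(x)}{L},\quad\psi(x)=h(x)-\frac{\|\nabla h(x)\|^2}{2L}.
\]
Both vanish at $\xs$, and $\psi(x)=Q(x,\xs)\ge0$.

Fix an epoch of Algorithm~\ref{alg1} and write $\nabla h_k=\nabla h(x_k)$. Each iterate defines an affine function
\[
\ell_k(u)=\psi(x_k)+\langle\nabla h_k,u-p(x_k)\rangle .
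\]
Expanding the squares shows that, for every $z$,
\begin{equation}\label{minor}
\ell_k(p(z))=\psi(z)-Q(z,x_k)\le\psi(z).
\end{equation}
Taking $z=\xs$ gives $\ell_k(0)\le0$. Hence every convex combination $\ell$ of the $\ell_k$ satisfies
\begin{equation}\label{scale}
\ell(tu)\le t\,\ell(u)\qquad(0\le t\le1).
\end{equation}
Let $\xi_k=\tg_k-\nabla f(x_k)$ and $G_k=\nabla h_k+\xi_k$. Note that $\xi_m=0$, and that
\begin{equation}\label{mart}
\E\langle\xi_j,u\rangle=0\quad\text{if $u$ is determined before batch $j$.}
\end{equation}

The key result says that a whole stochastic epoch obeys the inequality of a single step of size $\sigma_0$, up to a noise term.

\begin{lemma}\label{lem1}
For an admissible schedule, let $\bar\ell=\sum_{k\le m}\omega_k\ell_k$ and $\bar G=\sum_{k\le m}\omega_kG_k$. Then
\begin{align*}
\E\big[\psi(x_m)+\sigma_0\|\bar G\|^2\big]\le\;&q_0\,\E\big[\bar\ell(x_0-\xs)\big]\\
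&+\sum_{k<m}\frac{w_k\lambda_k}{4(1-\delta_k)}\E\|\xi_k\|^2 .
\end{align*}
\end{lemma}

Lemma~\ref{lem1} is proved in the APPENDIX. We pay for its noise term with the slack in~\eqref{minor} at the snapshot, following the idea of Katyusha momentum. For this we need the variance bound of~\cite{katyusha} with the squared mean kept.

\begin{lemma}[Variance bound]\label{lem2}
Conditionally on the past, $\E\|\xi_k\|^2\le(2L/b_k)\,Q(\tx^{s-1},x_k)$. If $b_k=n$, then $\xi_k=0$.
\end{lemma}

\begin{proof}
Let $\Delta_i=\nabla f_i(x_k)-\nabla f_i(\tx^{s-1})$, with mean $\bar\Delta$. For $b=b_k<n$, sampling without replacement gives
\[
\E\|\xi_k\|^2=\frac{n-b}{(n-1)b}\Big(\frac1n\sum_i\|\Delta_i\|^2-\|\bar\Delta\|^2\Big).
\]
The inequality $Q\ge0$, applied to each $f_i$, bounds $\frac1n\sum_i\|\Delta_i\|^2$ by $2LD(\tx^{s-1},x_k)$. The case $b=n$ is immediate.
\end{proof}

\begin{lemma}\label{lem3}
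Let $\Phi_{-1}=\|\xs\|^2$ and
\[
\Phi_s=(B_s/\chi)\,\psi(\tx^s)+\beta_s^2\|y^s-\xs\|^2 .
\]
For an admissible schedule, $\E[\Phi_s]\le\E[\Phi_{s-1}]$ for $0\le s\le S$.
\end{lemma}

\begin{proof}
Write $\tx=\tx^{s-1}$ and $Y=y^{s-1}-\xs$. For $s=0$, all terms containing $\tx$ have coefficient zero and are omitted. Line 8 of Algorithm~\ref{alg1} gives $p(\tx)=\chi(\bar{x}^{s-1}-\xs)$, so
\[
x_0-\xs=\frac{1-\theta_s}{\chi}\,p(\tx)+\theta_sY .
\]
By~\eqref{theta}, $q_0(1-\theta_s)/\chi=B_{s-1}/B_s$ and $q_0\theta_s=2\chi a_s\beta_{s-1}/B_s$. Thus \eqref{minor}, \eqref{scale} and~\eqref{mart} give
\begin{equation}\label{outer}
\begin{split}
q_0\E\big[\bar\ell(x_0-\xs)\big]\le\;&\frac{B_{s-1}}{B_s}\E\Big[\psi(\tx)-\sum_k\omega_kQ(\tx,x_k)\Big]\\
&+\frac{2\chi a_s\beta_{s-1}}{B_s}\E\langle\bar G,Y\rangle .
\end{split}
\end{equation}
By Lemma~\ref{lem2}, \eqref{batch} and $L\lambda_k\le1$,
\[
\frac{w_k\lambda_k}{4(1-\delta_k)}\E\|\xi_k\|^2\le\frac{B_{s-1}}{B_s}\,\omega_k\,\E\,Q(\tx,x_k).
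\]
Insert both bounds into Lemma~\ref{lem1} and multiply by $B_s/\chi$. Since $\sigma_0B_s/\chi=a_s^2$, we obtain
\begin{align*}
&\E\Big[\frac{B_s}{\chi}\psi(\tx^s)+\|\beta_{s-1}Y-a_s\bar G\|^2\Big]\\
&\qquad\le\E\Big[\frac{B_{s-1}}{\chi}\psi(\tx)+\beta_{s-1}^2\|Y\|^2\Big].
\end{align*}
Finally, $G_k=\tg_k+\mu\xs$, so line 9 and~\eqref{ids} give $\beta_{s-1}Y-a_s\bar G=\beta_s(y^s-\xs)$.
\end{proof}

\subsection{Convergence Properties for Case 1}

\begin{theorem}[Strongly Convex]\label{th1}
In Case 1, for every admissible schedule, Algorithm~\ref{alg1} satisfies
\[
\E\|\widehat{x}-\xs\|^2\le\frac{R^2}{1+\mu B_S}.
\]
\end{theorem}

\begin{proof}
Lemma~\ref{lem3} gives $\E[\Phi_S]\le R^2$. Now use $\psi\ge0$ and $\beta_S^2=1+\mu B_S$.
\end{proof}

\subsection{Convergence Properties for Case 2}

\begin{theorem}[Non-Strongly Convex]\label{th2}
In Case 2, for every admissible schedule, Algorithm~\ref{alg1} satisfies
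\[
\E[\phi(\widehat{x})-\phi(\xs)]\le R^2/B_{S+1}.
\]
\end{theorem}

\begin{proof}
Here $\chi=\beta_s=1$ and $h=\phi-\phi(\xs)$. Let $G=\nabla h(\widehat{x})$, $Y=y^S-\xs$ and $\ell(u)=\psi(\widehat{x})+\langle G,u-p(\widehat{x})\rangle$. This function also satisfies \eqref{minor} and~\eqref{scale}. Since $\tau_{S+1}=1/(2L)$ and $\widehat{x}-\xs=(1-\theta_{S+1})p(\tx^S)+\theta_{S+1}Y$,
\begin{align*}
h(\widehat{x})+\tau_{S+1}\|G\|^2&=\ell(\widehat{x}-\xs)\\
&\le(1-\theta_{S+1})\psi(\tx^S)+\theta_{S+1}\langle G,Y\rangle .
\end{align*}
Multiplying by $B_{S+1}$ gives $B_{S+1}h(\widehat{x})+\|Y-a_{S+1}G\|^2\le\Phi_S$. The claim follows from Lemma~\ref{lem3}.
\end{proof}

\subsection{Convergence Properties for Case 2$^+$}

\begin{theorem}[General Regularizer]\label{th3}
The method of Section~\ref{secprox} satisfies
\[
\E[\phi(\tx^S)-\phi(\xs)]\le\frac{R^2}{B_S}\le\frac{R^2}{(\sum_{s=0}^S\sqrt{\tau_s})^2},
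\]
where $\tau_s\ge\eta_s\big(m_s-\frac12(1+\ln m_s)\big)$. In an epoch $s\ge1$, the average batch size is at most $1+3L\eta_sB_s/((1-L\eta_s)B_{s-1})$.
\end{theorem}

\begin{proof}
By~\eqref{sigprox}, $\sigma_k-\sigma_{k+1}=\eta-\eta^2/(4\sigma_k)\in[\eta/2,\eta]$. Hence $\eta(m-k)/2\le\sigma_k\le\eta(m-k)$. Substituting the lower estimate into the increments gives the bound on $\tau_s$. Also $(1-w_k)^2=\sigma_{k+1}/\sigma_k$, so $\pi_k^2=\sigma_k/\sigma_0\ge(m-k)/(2m)$ and $\sum_{k<m}1/\pi_k\le3m$. This gives the bound on the batches.

In this proof, let $G_k=(x_k-x_{k+1})/\eta$ and
\[
\ell_k(u)=\phi(x_{k+1})+\langle G_k-\xi_k,u-x_{k+1}\rangle-\tfrac{L\eta^2}{2}\|G_k\|^2 .
\]
The vector $G_k-\tg_k$ is a sub-gradient of $g$ at $x_{k+1}$, and $D(x_{k+1},x_k)\le\frac{L\eta^2}{2}\|G_k\|^2$. Together these give
\begin{equation}\label{minor2}
\ell_k(u)\le\phi(u)-D(u,x_k)\quad\text{for all }u .
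\end{equation}
With $\nu=\eta/(2(1-L\eta))$, Young's inequality gives
\begin{equation}\label{one}
\ell_k(x_k)\ge\phi(x_{k+1})+\tfrac\eta2\|G_k\|^2-\nu\|\xi_k\|^2 .
\end{equation}

Starting from $w_{m-1}=1$, define backwards
\[
\bar\ell_k=w_k\ell_k+(1-w_k)\bar\ell_{k+1},\quad\bar G_k=w_kG_k+(1-w_k)\bar G_{k+1},
\]
and let $T_k=\E[\bar\ell_k(x_k)]$. Suppose $k<m-1$. By~\eqref{minor2}, $\E\phi(x_{k+1})\ge T_{k+1}$. By~\eqref{mart}, $\E\bar\ell_{k+1}(x_k)=T_{k+1}+\eta\E\langle\bar G_{k+1},G_k\rangle$. With~\eqref{one}, these facts give
\begin{align*}
&T_k-T_{k+1}+\nu w_k\E\|\xi_k\|^2\\
&\quad\ge\E\big[\tfrac{\eta w_k}{2}\|G_k\|^2+\eta(1-w_k)\langle\bar G_{k+1},G_k\rangle\big]\\
&\quad=\E\big[\sigma_k\|\bar G_k\|^2-\sigma_{k+1}\|\bar G_{k+1}\|^2\big].
\end{align*}
The equality uses $\sigma_kw_k=\eta/2$ and $\sigma_k(1-w_k)^2=\sigma_{k+1}$. Summing, and using~\eqref{one} for $k=m-1$, we get
\[
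\E\big[\phi(\tx^s)+\tau_s\|\bar G_0\|^2\big]\le T_0+\nu\sum\nolimits_kw_k\E\|\xi_k\|^2 .
\]

Write $\tx=\tx^{s-1}$ and $Y=y^{s-1}-\xs$, again omitting the terms with $\tx$ when $s=0$. Then $x_0=(1-\theta_s)\tx+\theta_s\xs+\theta_sY$, and so \eqref{minor2} and~\eqref{mart} yield
\begin{align*}
T_0\le\;&(1-\theta_s)\E\Big[\phi(\tx)-\sum\nolimits_k\omega_kD(\tx,x_k)\Big]\\
&+\theta_s\phi(\xs)+\theta_s\E\langle\bar G_0,Y\rangle .
\end{align*}
By Lemma~\ref{lem2}, $Q\le D$ and~\eqref{batch2}, the terms with $D$ absorb the noise. Multiplying by $B_s$ shows that
\[
\E\big[B_s(\phi(\tx^s)-\phi(\xs))+\|y^s-\xs\|^2\big]
\]
does not increase with $s$. Its initial value is at most $R^2$. Lastly, $\sqrt{B_s}\ge\sqrt{B_{s-1}}+\sqrt{\tau_s}$ by~\eqref{rec}.
\end{proof}

\section{Lower Bounds}
We return to Cases 1 and 2, with $\tau_s$ given by~\eqref{tau}, and show that Theorems~\ref{th1} and~\ref{th2} cannot be improved.

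\begin{theorem}[Exact Minimax Error]\label{thlow}
Fix $n\ge1$ and any schedule. In each of Cases 1 and 2 there is an instance in dimension $S+2$, with $\|\xs\|=R$, on which every run of every epoch method with this schedule satisfies
\begin{align*}
\|\widehat{x}-\xs\|^2&\ge R^2/(1+\mu B_S)&&\text{in Case 1,}\\
\phi(\widehat{x})-\phi(\xs)&\ge R^2/B_{S+1}&&\text{in Case 2.}
\end{align*}
For admissible schedules, these are therefore the minimax expected errors of epoch methods, and ESVRG attains them.
\end{theorem}

\subsection{The Hard Instance}
We adapt the construction of Drori and Taylor~\cite[Theorem 4]{drt}. Their function reveals one coordinate per gradient. We replace their constant step by $\tau_s$, and show that the resulting function reveals only one coordinate during all of epoch $s$.

For each $s\ge0$ for which $B_s$ is defined, let $r_s=a_s/\beta_s$. By~\eqref{ids},
\begin{align*}
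1-\mu r_s&=\beta_{s-1}/\beta_s>0,\\
B_s(1-\tau_s/r_s)&=B_s-a_s\beta_s=B_{s-1}+a_s\beta_{s-1}>0 .
\end{align*}
Since $\beta_{s-1}^2=1+\mu B_{s-1}$, the product of these two quantities is $B_{s-1}+r_s$. Starting from some $C_0>0$, define
\begin{gather*}
X_s=\sqrt{C_sr_s},\qquad\gamma_s=\sqrt{C_s/r_s},\\
C_{s+1}=C_s(1-\mu r_s)(1-\tau_s/r_s).
\end{gather*}
Then $\gamma_s>\mu X_s$ and
\begin{equation}\label{chain}
C_s=\gamma_sX_s,\quad C_{s+1}=(\gamma_s-\mu X_s)(X_s-\tau_s\gamma_s).
\end{equation}
Moreover $B_sC_{s+1}=B_{s-1}C_s+X_s^2$, so that
\begin{equation}\label{norm}
X_0^2+\cdots+X_s^2=B_sC_{s+1}.
\end{equation}
In Case 2 this defines $X_s$ and $\gamma_s$ up to $s=S+1$. In Case 1 it stops at $s=S$, and we add $X_{S+1}=\sqrt{C_{S+1}/\mu}$ and $\gamma_{S+1}=\mu X_{S+1}$. In both cases $\gamma_{S+1}X_{S+1}=C_{S+1}$.

Let $e_0,\ldots,e_{S+1}$ be the standard basis. Write $x^{(j)}=\langle x,e_j\rangle$ and $E_s=\mathrm{span}\{e_j:j<s\}$. Put $\xs=\sum_jX_je_j$, and choose $C_0$ so that $\|\xs\|=R$. Let $P$ be the convex hull of $-\mu\xs$ and the vectors
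\[
v_j=-\mu\sum\nolimits_{i<j}X_ie_i-\gamma_je_j\qquad(0\le j\le S+1).
\]
All $n$ components are equal to
\begin{equation}\label{hard}
f(x)=\max_{v\in P}\Big\{\langle v,x-\chi\xs\rangle-\frac{\|v\|^2}{2L}\Big\}.
\end{equation}
This function is convex. Its gradient is the unique maximizer, $\nabla f(x)=\Pi_P(L(x-\chi\xs))$, where $\Pi_P$ is the projection onto $P$. Hence $f$ is $L$-smooth. Also $\nabla f(\xs)=\Pi_P(-\mu\xs)=-\mu\xs$, so $\xs$ minimizes $\phi$.

\begin{lemma}\label{lem4}
Let $0\le s\le S$. Suppose that $x\in E_{s+1}$ and $x^{(s)}\le(\chi\tau_s-1/L)\gamma_s$. Then $\nabla f(x)\in E_{s+1}$ and $\nabla f(x)^{(s)}\ge-\gamma_s$.
\end{lemma}

\begin{proof}
Let $v$ be the projection of $L(x-\chi\xs)$ onto $\mathrm{conv}\{v_0,\ldots,v_s\}$. Clearly $v\in E_{s+1}$ and $v^{(s)}\ge-\gamma_s$, so it suffices to show that $v$ is also the projection onto $P$.

Put $z=x-v/L$ and $\Lambda(u)=\langle u,z-\chi\xs\rangle$. By the optimality condition for projections, $v$ is the projection onto a closed convex set containing it if and only if $v$ maximizes $\Lambda$ over that set. So we only need to bound $\Lambda$ by $\Lambda(v_s)$ at the remaining generators of $P$.

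We have $z\in E_{s+1}$ and $z^{(s)}\le\chi\tau_s\gamma_s$. Thus, for $s\le j\le S$, we have $z^{(j)}\le\chi\tau_j\gamma_j$ and $z^{(j+1)}=0$. Since $v_{j+1}-v_j=(\gamma_j-\mu X_j)e_j-\gamma_{j+1}e_{j+1}$, the identities~\eqref{chain} give
\begin{align*}
\Lambda(v_{j+1})-\Lambda(v_j)&=(\gamma_j-\mu X_j)(z^{(j)}-\chi X_j)+\chi C_{j+1}\\
&=(\gamma_j-\mu X_j)(z^{(j)}-\chi\tau_j\gamma_j)\le0 .
\end{align*}
The last generator is $-\mu\xs$. In Case 1 it equals $v_{S+1}$. In Case 2 it is zero, and $\Lambda(0)=0\le C_{S+1}=\Lambda(v_{S+1})$.
\end{proof}

\begin{proof}[of Theorem~\ref{thlow}]
The components are identical, so $\tg_k=\nabla f(x^s_k)$ for every mini-batch. We show by induction that $V_s\subseteq E_s$. This is clear for $s=0$. Assume it for some $s\le S$. We claim that, for $0\le k\le m_s$,
\begin{equation}\label{trap}
x^s_k\in E_{s+1},\qquad(x^s_k)^{(s)}\le\eta_s\gamma_s\sum\nolimits_{j<k}(1-\mu\eta_s)^j .
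\end{equation}
This holds for $k=0$ because $x^s_0\in E_s$. By~\eqref{tau}, any iterate satisfying~\eqref{trap} meets the hypothesis of Lemma~\ref{lem4}. Adding a vector of $V_s$ does not change coordinate $s$. Hence $x^s_{k+1}\in E_{s+1}$ and
\[
(x^s_{k+1})^{(s)}\le(1-\mu\eta_s)(x^s_k)^{(s)}+\eta_s\gamma_s ,
\]
which proves the claim. The hypothesis of Lemma~\ref{lem4} is preserved by convex combinations and by shifts in $V_s$, so it also holds at $\tx^s$. Therefore $V_{s+1}\subseteq E_{s+1}$.

It follows that $\widehat{x}^{(S+1)}=0$. In Case 1 the error is then at least $X_{S+1}^2$, while~\eqref{norm} gives
\[
R^2=B_SC_{S+1}+X_{S+1}^2=(1+\mu B_S)X_{S+1}^2 .
\]
In Case 2 we have $f(\xs)=0$. Taking $v=v_{S+1}$ in~\eqref{hard} and using \eqref{chain} and~\eqref{norm}, we get
\[
f(\widehat{x})\ge C_{S+1}-\tau_{S+1}\gamma_{S+1}^2=C_{S+2}=R^2/B_{S+1}.
\]
The last assertion follows from Theorems~\ref{th1} and~\ref{th2}.
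\end{proof}

\begin{remark}
For $\mu=0$, \eqref{rec} is the recursion of the optimal proximal point method with step sizes $\tau_s$~\cite{btb,optista}. Lemmas~\ref{lem1} and~\ref{lem4} are the two directions of the equivalence between an epoch and such a step. When all $m_s=0$, we recover the known values for OGM and ITEM~\cite{drori,drt}.
\end{remark}

\subsection{Fixed and Growing Epoch Sizes}
We now evaluate the minimax error for a constant admissible step size $\eta$. Let $N=\sum_sm_s$ be the number of inner iterations.

\begin{corollary}\label{cor2}
In Case 2, as $S\to\infty$, the minimax error is
\begin{align*}
&(1+o(1))\,\frac{R^2}{(\eta m+1/L)S^2}&&\text{if }m_s=m,\\
&(1+o(1))\,\frac{\rho-1}{\rho}\cdot\frac{R^2}{4\eta N}&&\text{if }m_s=\lceil\rho^{s-1}m_1\rceil,
\end{align*}
where $\rho>1$ and $m_1\ge1$.
\end{corollary}

\begin{proof}
We have $0\le\sqrt{B_{S+1}}-\sqrt{B_S}\le\sqrt{2/L}$, so it suffices to estimate $B_S$. If $\tau_s=\tau$ for $s\ge1$, then $\sqrt{B_s}\ge s\sqrt\tau$ and
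\[
0\le\sqrt{B_{s+1}}-\sqrt{B_s}-\sqrt\tau\le\frac{\tau}{2\sqrt{B_s}}\le\frac{\sqrt\tau}{2s}
\]
for $1\le s<S$. Hence $\sqrt{B_S}=\sqrt\tau\,(S+\mathcal{O}(\log S))$.

For growing epochs, let $t_s=\tau_{s-1}/\tau_s$, which tends to $1/\rho$. The numbers $u_s=\sqrt{B_s/\tau_s}$ satisfy $u_s=F_s(u_{s-1})$, where $F_s(u)=1+\sqrt{1+t_su^2}$. The map $F_s$ is $\sqrt{t_s}$-Lipschitz, and $F_s(u_\star)\to u_\star$ for $u_\star=2\rho/(\rho-1)$. Therefore $u_s\to u_\star$. Since $\tau_S\sim\eta N(\rho-1)/\rho$, we get $B_S\sim4\eta N\rho/(\rho-1)$.
\end{proof}

Case 2 is contained in Case 2$^+$, and for $g\equiv0$ the method~\eqref{alg2} is an epoch method with one extra empty epoch. So the first formula also shows that the leading constant in Theorem~\ref{th3} is optimal as $m,S\to\infty$ with $L\eta$ fixed.

For $\eta\le1/L$, the worst-case error of $N$ steps of plain gradient descent is $R^2/(4\eta N+2/L)$~\cite{dt14}. By the second formula, the best momentum improves on this by the factor $\rho/(\rho-1)$. For the value $\rho=1.6$ used in~\cite{fsvrg}, the factor is $8/3$.

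\begin{remark}
FSVRG has $\eta_s=\eta\theta_s\le\eta$, and $B_{S+1}$ increases with each $\tau_s$. By Theorem~\ref{thlow} and the estimate above, its worst-case error is $\Omega(R^2/(\eta N))$ for fixed $\rho>1$ and $m_1$. It therefore needs $\Omega(1/\epsilon)$ iterations as $\epsilon\to0$. This contradicts the $\mathcal{O}(1/\sqrt\epsilon)$ iteration count in \cite[Theorem 2]{fsvrg}, which treats every epoch as having size $\Theta(n)$. No choice of momentum weights in $(0,1]$, snapshot weights or mini-batches can restore that count. The later method ASVRG~\cite{asvrg} caps the epoch size.
\end{remark}

\begin{corollary}\label{cor1}
In Case 1 with $m_s=m$, put
\[
\zeta=\sqrt{1-(1-\mu\eta)^mL/(L+\mu)} .
\]
The factor by which one more epoch reduces the minimax error tends to $(1-\zeta)^2$, and the momentum weight~\eqref{theta} tends to $2\zeta/(1+\zeta)$. For arbitrary epoch sizes, the minimax error is at least $R^2(2\chi)^{-2(S+1)}(1-\mu\eta)^{2N}$.
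\end{corollary}

\begin{proof}
The minimax error is $R^2/\beta_S^2$. By~\eqref{ids},
\[
\beta_{s-1}/\beta_s=1-\sqrt{\mu\tau_s(1-\beta_s^{-2})} .
\]
For fixed epochs, $\mu\tau_s=\zeta^2$ and $B_s\to\infty$, so this ratio tends to $1-\zeta$. Then~\eqref{theta} gives $1-\theta_s\to(1-\zeta)^2/(1-\zeta^2)$. In general, the ratio is at least
\[
1-\sqrt{\mu\tau_s}\ge\frac{1-\mu\tau_s}{2}=\frac{(1-\mu\eta)^{m_s}}{2\chi}.
\]
Multiplying over $s=0,\ldots,S$ gives the last claim.
\end{proof}

With geometric growth, $S=\mathcal{O}(\log N)$. The asymptotic contraction of the distance per iteration is then no better than $1-\mu\eta$, so acceleration is lost in Case 1 as well.

\subsection{Adaptive Epoch Sizes}
The instance~\eqref{hard} depends on the schedule. In Case 2, a fixed admissible schedule with $\sum_{s=0}^S\sqrt{\tau_s}=T$ achieves error at most $R^2/T^2$. Choosing the schedule during the run can improve this only by a constant factor.

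\begin{proposition}\label{adapt}
For each $T\ge1/\sqrt L$ there is an instance of Case 2 with the following property. Let an epoch method choose $S$, $m_s$ and $\eta_s$ adaptively or at random. Every run with $\sum_{s=0}^S\sqrt{\tau_s}\le T$ has error at least $R^2/(25T^2)$.
\end{proposition}

\begin{proof}
Let $K=\lfloor3\sqrt LT\rfloor+1$, so that $4\le K\le4\sqrt LT$. In $\mathbb{R}^K$, put $\xs^{(i)}=(2K-i)\Delta$ for $1\le i\le K$, with $\Delta>0$ chosen so that $\|\xs\|=R$. Then $R^2\le\frac73K^3\Delta^2$. Let $\gamma=2L\Delta$, and let all components equal~\eqref{hard} with $P=\mathrm{conv}\{0,-\gamma e_1,\ldots,-\gamma e_K\}$. The minimum value is $f(\xs)=0$.

Suppose that $V_s$ is supported on the first $j$ coordinates. Let $x$ be an iterate or the snapshot of epoch $s$, and put $z=x-\nabla f(x)/L$. All gradients lie in $P$. Hence the coordinates of $z$ beyond $j$ are non-negative and sum to at most $\gamma\tau_s$.

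Now suppose that $\nabla f(x)^{(j+k)}\ne0$ for some $k\ge1$. By the optimality condition used in Lemma~\ref{lem4}, the vertex $-\gamma e_{j+k}$ maximizes $\langle\cdot,z-\xs\rangle$ over $P$. This forces $z^{(i)}\ge(j+k-i)\Delta$ for $j<i\le j+k$. Summing gives $\Delta k(k-1)/2\le\gamma\tau_s$. Since $L\tau_s\ge1$, we get $k\le1+2\sqrt{L\tau_s}\le3\sqrt{L\tau_s}$.

The run therefore reaches at most $3\sqrt LT<K$ coordinates, and $\widehat{x}^{(K)}=0$. Taking $v=-\gamma e_K$ in~\eqref{hard} gives
\[
f(\widehat{x})\ge2L\Delta^2(K-1)\ge\frac{9LR^2}{14K^2}\ge\frac{R^2}{25T^2}.
\]
\end{proof}

\section{Discussion and Conclusion}
FSVRG combines once-per-epoch momentum with growing epochs. Our results show that these two techniques work against each other. Such momentum adds up the square roots of the effective steps, and in a geometric sequence this sum is dominated by its last terms. Growth is still useful as a warm-up, where it keeps the mini-batches of ESVRG small (Proposition~\ref{prop1}). After that, acceleration requires the geometric growth to stop.

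We found the exact minimax error of epoch methods in Cases 1 and 2 for every admissible schedule, and the optimal leading constant for long fixed epochs in Case 2$^+$. The lower bounds concern the linear-span class of Definition~\ref{def1}, and do not apply to methods with momentum at every step. We have not determined whether the exact values can be reached with one sample at every step, what happens beyond the threshold~\eqref{adm}, or the exact finite-horizon value for general regularizers.

\section*{APPENDIX: Proof of Lemma 1}
The proof compares each iterate with an average of the affine functions of the later iterates. Related comparisons appear in the last-iterate analysis of Zamani and Glineur~\cite{zg}, and certificates for gradient descent are composed recursively in~\cite{gsw}.

\begin{proof}
Starting from $\bar\ell_m=\ell_m$ and $\bar G_m=G_m$, define backwards
\[
\bar\ell_k=w_k\ell_k+(1-w_k)\bar\ell_{k+1},\quad\bar G_k=w_kG_k+(1-w_k)\bar G_{k+1}.
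\]
Then $\bar\ell_0=\bar\ell$ and $\bar G_0=\bar G$. Put $u_k=x_k-\xs$ and $T_k=q_k\E[\bar\ell_k(u_k)]$. Since $u_k-p(x_k)=\nabla h_k/L$,
\begin{equation}\label{self}
\ell_k(u_k)=\psi(x_k)+\|\nabla h_k\|^2/L .
\end{equation}
In particular, because $\xi_m=0$,
\begin{equation}\label{base}
T_m-\sigma_m\E\|\bar G_m\|^2=\E\,\psi(x_m).
\end{equation}

Fix $k<m$. Abbreviate $w=w_k$, $\lambda=\lambda_k$, $\alpha=\eta q_{k+1}$, $G=G_k$ and $M=\bar G_{k+1}$. Line 5 of Algorithm~\ref{alg1} reads $u_{k+1}=cu_k-\eta G$. The slope of $\bar\ell_{k+1}$ differs from $M$ by a fixed linear combination of the $\xi_j$ with $j>k$. So, for any $u$ determined before batch $k+1$, \eqref{scale} and~\eqref{mart} give
\begin{equation}\label{tail}
\begin{split}
q_k\E[\bar\ell_{k+1}(u)]&\ge q_{k+1}\E[\bar\ell_{k+1}(cu)]\\
&=T_{k+1}+q_{k+1}\E\langle M,cu-u_{k+1}\rangle\\
&=T_{k+1}+\E\langle M,q_k(u-u_k)+\alpha G\rangle .
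\end{split}
\end{equation}

We use this twice. With $u=u_k$, it gives
\[
q_k\E[\bar\ell_{k+1}(u_k)]\ge T_{k+1}+\alpha\E\langle M,G\rangle .
\]
With $u=p(x_k)$, we have $\bar\ell_{k+1}(u)\le\psi(x_k)$ by~\eqref{minor}. Together with~\eqref{self}, this gives
\[
q_k\E[\ell_k(u_k)]\ge T_{k+1}+\E\big[\alpha\langle M,G\rangle+\lambda\langle\nabla h_k,\nabla h_k-M\rangle\big].
\]
Combining these two bounds with weights $1-w$ and $w$, we obtain
\begin{equation}\label{comb}
T_k\ge T_{k+1}+\E\big[\alpha\langle M,G\rangle+w\lambda\langle\nabla h_k,\nabla h_k-M\rangle\big].
\end{equation}

Let $W=G-M$, so that $\bar G_k=M+wW$. Since $\nabla h_k=G-\xi_k$ and $\E\langle\nabla h_k,\xi_k\rangle=0$,
\[
\E\langle\nabla h_k,\nabla h_k-M\rangle=\E\langle\nabla h_k,W\rangle=\E\langle G-\xi_k,W\rangle .
\]
Next, $\sigma_{k+1}+\alpha=\sigma_k$, and~\eqref{w} says that $\alpha+w\lambda=2\sigma_kw$ and $\sigma_kw=\lambda\delta_k$. Hence
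\begin{align*}
&\sigma_{k+1}\|M\|^2+\alpha\langle M,G\rangle+w\lambda\langle G,W\rangle\\
&\quad=\sigma_k\|M\|^2+2\sigma_kw\langle M,W\rangle+w\lambda\|W\|^2\\
&\quad=\sigma_k\|\bar G_k\|^2+w\lambda(1-\delta_k)\|W\|^2 .
\end{align*}
Substituting the last two displays into~\eqref{comb} yields
\begin{align*}
&\big(T_k-\sigma_k\E\|\bar G_k\|^2\big)-\big(T_{k+1}-\sigma_{k+1}\E\|\bar G_{k+1}\|^2\big)\\
&\quad\ge w\lambda\,\E\big[(1-\delta_k)\|W\|^2-\langle\xi_k,W\rangle\big]\\
&\quad\ge-\frac{w\lambda}{4(1-\delta_k)}\E\|\xi_k\|^2 .
\end{align*}
The last step completes the square, using $\delta_k<1$ from Proposition~\ref{prop1}. It holds pointwise, so the dependence of $W$ on $\xi_k$ causes no difficulty. Summing over $k<m$ and using~\eqref{base} proves the lemma.
\end{proof}

\end{document}
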